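\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Eigenvalue distribution of unscaled Jacobi weighted histopolation matrices beyond the GLT class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the matrices $H_N$ of Jacobi weighted histopolation, with parameters $\alpha,\beta>-1$, on meshes generated by a $C^1$ map whose derivative is positive almost everywhere. For $\alpha,\beta>1/2$ and quasi-uniform meshes, Guessab, Nudo and Serra-Capizzano proved that $\{H_N/(\log N)^\gamma\}_N$, $\gamma>0$, is a Generalized Locally Toeplitz (GLT) sequence with zero symbol, and they asked for the GLT symbol of $\{H_N\}_N$. We first show that there is none: $\{c_NH_N\}_N$ is a GLT sequence if and only if $c_N\to0$. We then turn to the eigenvalues of the unscaled matrices. For a $C^1$-residual set of quasi-uniform mesh maps they cluster at zero, although the fraction of singular values that stay away from zero can be arbitrarily close to one. On the cosine mesh we compute the limiting eigenvalue distributions along even and along odd sizes. Each is carried by at most eight rays, and the two coincide exactly when $\alpha-\beta\in\frac12+\mathbb Z$. For all other parameters the cosine mesh has no spectral distribution. If in addition $\alpha+\beta\ge7/2$, the same is true of some $C^\infty$ quasi-uniform mesh maps.
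\end{abstract}

\section{Introduction}

A histopolation method recovers a function from its averages over a family of cells. In the polynomial case the coefficients of the reconstruction solve a dense linear system, and the stability of this process for large degrees has been examined in~\cite{BE,BS}. Guessab, Nudo and Serra-Capizzano~\cite{GNS1} considered averages against the Jacobi weight
\[
\omega_{\alpha,\beta}(t)=(1-t)^\alpha(1+t)^\beta,\quad t\in(-1,1),
\]
and analyzed the resulting matrices $H_N$ with the theory of Generalized Locally Toeplitz (GLT) sequences~\cite{GS}. For $\alpha,\beta>1/2$ and quasi-uniform meshes they obtained
\begin{equation}\label{eq:source}
\left\{H_N/(\log N)^\gamma\right\}_N\sim_{\mathrm{GLT}}0,\quad\gamma>0,
\end{equation}
and they posed the problem of finding the GLT symbol of the unscaled sequence~\cite[Section~6]{GNS1}. In~\cite{GNS2} the same authors computed, for $C^3$ mesh maps, the GLT symbol of $\{H_NH_N^\top\}_N$, and hence the singular value distribution of $\{H_N\}_N$. Being a statement on the Gram matrices, that theorem does not decide whether $\{H_N\}_N$ is a GLT sequence, and it does not determine the eigenvalues.

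In this paper we establish how far~\eqref{eq:source} can be improved. For all $\alpha,\beta>-1$ and all the $C^1$ mesh maps admitted in~\cite{GNS1}, the logarithm can be replaced by any divergent sequence, but it cannot be removed: $\{c_NH_N\}_N$ is a GLT sequence if and only if $c_N\to0$ (Theorem~\ref{thm:noGLT}). Thus the symbol sought in~\cite{GNS1} does not exist.

For the eigenvalues the answer depends on the mesh. For a residual set of quasi-uniform $C^1$ maps no scaling is needed, that is, $\{H_N\}_N\sim_\lambda0$ (Theorem~\ref{thm:generic}). This set contains maps for which all but an arbitrarily small fraction of the singular values stay away from zero (Corollary~\ref{cor:gap}). On the cosine mesh, instead, the eigenvalues accumulate on a star with four or eight rays, which turns by $\pi/4$ when $N$ increases by one. We compute the limit laws for all $\alpha,\beta>-1$ and find that a spectral distribution exists if and only if $\alpha-\beta\in\frac12+\mathbb Z$ (Theorem~\ref{thm:cos}). When this condition fails and $\alpha+\beta\ge7/2$, there are also $C^\infty$ quasi-uniform maps with no spectral distribution (Corollary~\ref{cor:smooth}).

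These results come from one observation. GLT sequences commute with each other up to negligible terms, whereas moving a GLT sequence across $H_N$ composes its symbol with an explicit, locally area-preserving map. This is a discrete analogue of Egorov's theorem~\cite{Zw}. The idea of bounding the number of nonnegligible eigenvalues by the size of a trapped set comes from the theory of open quantum maps~\cite{NZ}. Our genericity statement is in the spirit of~\cite{AB}, but it is proved here through a critical branching process. On the cosine mesh we adapt to unbounded sequences the potential-theoretic approach to non-Hermitian Toeplitz matrices of Widom~\cite{Wi}, under the condition on the range of the symbol used by Tilli~\cite{Ti}.

Section~\ref{sec2} introduces the matrices and estimates their entries. Section~\ref{sec3} collects the GLT tools and proves a criterion for the convergence of eigenvalue distributions. The main results are proved in Section~\ref{sec4} and illustrated in Section~\ref{sec5}, and Section~\ref{sec6} describes what is left open.

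\section{Weighted Jacobi histopolation}\label{sec2}

Throughout, $\alpha,\beta>-1$ and $N\ge2$. The letters $c,C$ denote positive constants independent of $N$, the imaginary unit is $\ii$, and $\sinc t=(\sin t)/t$. Singular values $\sigma_j$ and moduli of eigenvalues $|\lambda_j|$ are listed in nonincreasing order. For the inequalities of Weyl and Horn we refer to~\cite[Section~3.3]{HJ}.

\subsection{Meshes and histopolation matrices}

\begin{definition}
A mesh map is a function $g\in C^1([0,1])$ with $g(0)=-1$, $g(1)=1$ and $g'>0$ a.e. It has finite order if, for some $c_0,d>0$,
\begin{equation}\label{eq:order}
1-g(y)^2\ge c_0\,\big(y(1-y)\big)^d,\quad y\in[0,1].
\end{equation}
It is quasi-uniform if $\min g'>0$. The set of quasi-uniform mesh maps, with the $C^1$ topology, is denoted by $\mathcal Q$.
\end{definition}

Mesh maps are exactly the maps admitted in~\cite[Section~4.1]{GNS1}. Every $g\in\mathcal Q$ has finite order, and so does the cosine map $g(y)=-\cos\pi y$. Given $g$, let $x_i=g(i/N)$, $s_i=[x_{i-1},x_i]$ and $h_i=x_i-x_{i-1}$. The histopolation matrix of~\cite{GNS1,GNS2} is
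\begin{equation}\label{eq:H}
[H_N]_{i,j}=\frac1{h_i}\int_{s_i}P_{j-1}^{(\alpha+1,\beta+1)}(t)\,\omega_{\alpha,\beta}(t)\,dt,\quad i,j=1,\dots,N,
\end{equation}
with the Jacobi polynomials normalized as in~\cite{Sz}. We set
\[
\vartheta(y)=\arccos g(y),\quad q(y)=-\vartheta'(y)=\frac{g'(y)}{\sqrt{1-g(y)^2}},\quad Y(\theta)=g^{-1}(\cos\theta),
\]
\[
y_i=\frac{i-1/2}{N},\quad\vartheta_i=\vartheta(y_i),\quad\eta_j=\frac jN,\quad\mathcal O=\{y\in(0,1):g'(y)>0\}.
\]
Symbols are defined on
\[
\Omega=\{(\eta,\theta):0<\eta<1,\ 0<|\theta|<\pi\},
\]
which carries the normalized Lebesgue measure $\mu$. The open set $\Omega_*=\{(\eta,\theta)\in\Omega:Y(\theta)\in\mathcal O\}$ has full measure, because $\int_{\mathcal O}q=\pi$.

\subsection{Estimates for the entries}

For $a\in C(\Omega_*)$, not necessarily bounded, we define $F_N(a)\in\mathbb C^{N\times N}$ by
\[
[F_N(a)]_{i,j}=\frac{a(\eta_j,\vartheta_i)e^{\ii j\vartheta_i}+a(\eta_j,-\vartheta_i)e^{-\ii j\vartheta_i}}{\sqrt{2N}}
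\]
if $y_i\in\mathcal O$ and $j<N$, the other entries being zero. We call $\{E_N\}_N$ \emph{locally small} if $[E_N]_{i,j}=o(N^{-1/2})$ uniformly for $(y_i,\eta_j)$ in each compact subset of $\mathcal O\times(0,1)$. The next lemma is the $C^1$ version of~\cite[Lemma~3.1]{GNS2}.

\begin{lemma}\label{lem:entries}
For every mesh map, $\{H_N-F_N(a_0)\}_N$ is locally small, where
\begin{equation}\label{eq:a0}
a_0(\eta,\theta)=\frac{A(|\theta|)}{\sqrt{2\eta}}\,\sinc\left(\frac{\eta\,q(Y(\theta))}2\right)e^{\ii\phi(|\theta|)\sgn\theta},
\end{equation}
\[
A(\theta)=\frac{2^{\alpha+\beta}}{\sqrt\pi}\left(\sin\frac\theta2\right)^{\alpha-\frac32}\left(\cos\frac\theta2\right)^{\beta-\frac32},\quad
\phi(\theta)=\frac{\alpha+\beta+1}2\,\theta-\frac{2\alpha+3}4\,\pi .
\]
\end{lemma}

\begin{proof}
Darboux's formula~\cite[Theorem~8.21.8]{Sz} gives
\[
P_{j-1}^{(\alpha+1,\beta+1)}(\cos\theta)\,\omega_{\alpha,\beta}(\cos\theta)=j^{-1/2}A(\theta)\cos\big(j\theta+\phi(\theta)\big)+O(j^{-3/2}),
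\]
uniformly on compact subsets of $(0,\pi)$. In~\eqref{eq:H} substitute $t=g(y_i+u/N)$, $|u|\le1/2$. Uniformly for $y_i$ in a compact subset of $\mathcal O$,
\[
\frac{g'(y_i+u/N)}{Nh_i}\to1,\quad j\vartheta(y_i+u/N)=j\vartheta_i-\eta_jq(y_i)u+o(1).
\]
The claim follows from $\int_{-1/2}^{1/2}\cos(b-su)\,du=\sinc(s/2)\cos b$.
\end{proof}

To study eigenvalues we also need some control of the largest singular values. We say that $\{A_N\}_N$ has \emph{property} (P) if there are $C,p>0$ such that
\[
\sigma_j(A_N)\le C(N/j)^p,\quad j=1,\dots,N .
\]
Sums and products preserve this property, since $\sigma_{2j-1}(A+B)\le\sigma_j(A)+\sigma_j(B)$ and $\sigma_{2j-1}(AB)\le\sigma_j(A)\sigma_j(B)$. By Weyl's product inequality, it implies
\begin{equation}\label{eq:weyl}
|\lambda_n(A_N)|^n\le\prod_{j=1}^n\sigma_j(A_N)\le\big(C(eN/n)^p\big)^n,\quad n=1,\dots,N.
\end{equation}

\begin{lemma}\label{lem:P}
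If $g$ has finite order, then $\{H_N\}_N$ has property {\rm(P)}, with constants depending only on $\alpha,\beta,c_0,d$.
\end{lemma}

\begin{proof}
The estimate of~\cite{NEM}, with the classical formula for the Jacobi norms, gives
\[
(1-t)^{\alpha+\frac32}(1+t)^{\beta+\frac32}\big|P_{j-1}^{(\alpha+1,\beta+1)}(t)\big|^2\le C/j,\quad t\in[-1,1].
\]
Hence the integrand in~\eqref{eq:H} is bounded by $Cj^{-1/2}(1-t^2)^{-2}$. Put $i^*=\min\{i,N+1-i\}$. By~\eqref{eq:order}, there is $r>0$ such that
\[
|[H_N]_{i,j}|\le C(N/i^*)^rj^{-1/2}
\]
for $1<i<N$. After increasing $r$, this also holds for $i=1,N$. Indeed $h_1,h_N\ge cN^{-d}$, the weight is integrable, and the polynomials are bounded by $Cj^{\max\{\alpha,\beta\}+1}$~\cite[Theorem~7.32.1]{Sz}.

Therefore $H_N=C\,D_1BD_2$, with $D_1=\diag((N/i^*)^r)$, $D_2=\diag(\sqrt{N/j})$ and $\|B\|_F^2\le N$. We conclude from
\[
\sigma_{3j-2}(H_N)\le C\sigma_j(D_1)\sigma_j(B)\sigma_j(D_2)\le C(2N/j)^r(N/j).\qedhere
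\]
\end{proof}

\section{GLT notation and basic tools}\label{sec3}

All the notions of this section are also used along subsequences. We write $\{A_N\}_N\sim_\sigma f$ if the measures $\frac1N\sum_j\delta_{\sigma_j(A_N)}$ converge weakly to the law of $|f|$ on $(\Omega,\mu)$. Let
\[
\nu(A_N)=\frac1N\sum_{j=1}^N\delta_{\lambda_j(A_N)}.
\]
We say that $\{A_N\}_N$ \emph{has a spectral distribution} if $\nu(A_N)$ converges weakly to a probability measure. This is equivalent to the existence of a spectral symbol in the sense of~\cite[Definition~3.1]{GNS1}. If the limit is $\delta_0$, we write $\{A_N\}_N\sim_\lambda0$.

A sequence is \emph{zero-distributed} if $\{A_N\}_N\sim_\sigma0$, or equivalently if $A_N$ is the sum of a matrix of rank $o(N)$ and a matrix of norm $o(1)$. We write $A_N\equiv B_N$ if $\{A_N-B_N\}_N$ is zero-distributed. A sequence is \emph{sparsely unbounded} if
\[
\lim_{M\to\infty}\limsup_{N\to\infty}\frac1N\#\{j:\sigma_j(A_N)>M\}=0 .
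\]
Such sequences form an algebra, in which the zero-distributed ones are a two-sided ideal. Finally, $\{B_{N,n}\}_N$ converges to $\{A_N\}_N$ in the sense of approximating classes of sequences (a.c.s.) if, for every $\varepsilon>0$,
\[
\lim_{n\to\infty}\limsup_{N\to\infty}\frac1N\#\{j:\sigma_j(A_N-B_{N,n})>\varepsilon\}=0 .
\]
These limits are unique up to $\equiv$, and they can be multiplied on either side by a sparsely unbounded sequence.

\subsection{GLT sequences}

We need the following facts from~\cite[Chapters~5 and~8]{GS} and~\cite{Ba}.
\begin{description}
\item[G1] Every measurable $f:\Omega\to\mathbb C$ is the symbol of a GLT sequence $\{L_N(f)\}_N$, and $\{A_N\}_N\sim_{\mathrm{GLT}}f$ if and only if $A_N\equiv L_N(f)$. Moreover $\{L_N(f)\}_N\sim_\sigma f$. In particular this sequence is sparsely unbounded, and it is zero-distributed if and only if $f=0$ a.e.
\item[G2] Up to $\equiv$, the map $f\mapsto L_N(f)$ is linear and multiplicative. The symbols $1$, $\eta$, $e^{\ii\theta}$, $e^{-\ii\theta}$ correspond to $I$, $\diag(j/N)$, $Z_N$, $Z_N^\top$, where $[Z_N]_{i,j}=\delta_{i,j+1}$.
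\item[G3] If $f_n\to f$ a.e., then $\{L_N(f_n)\}_N\to\{L_N(f)\}_N$ in the a.c.s. sense.
\end{description}

\begin{lemma}\label{lem:local}
Locally small sequences are zero-distributed. For $a\in C(\Omega_*)$, the sequence $\{F_N(a)\}_N$ is sparsely unbounded. If $a_n\in C(\Omega_*)$ and $a_n\to a$ locally uniformly, then $\{F_N(a_n)\}_N\to\{F_N(a)\}_N$ in the a.c.s. sense.
\end{lemma}

\begin{proof}
Given $\varepsilon>0$, let $K\subset\mathcal O$ be a finite union of compact intervals of total length greater than $1-\varepsilon$. Suppose that $|[E_N]_{i,j}|\le bN^{-1/2}$ whenever $y_i,\eta_j\in K$. For large $N$, the matrix $E_N$ is then the sum of a matrix of rank at most $2\varepsilon N$ and a matrix of Frobenius norm at most $b\sqrt N$. So at most $(2\varepsilon+b^2/M^2)N$ of its singular values exceed $M$. For the first and third claims take $b=\varepsilon$ and $M=\sqrt\varepsilon$. For the second, let $M\to\infty$ and then $\varepsilon\to0$.
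\end{proof}

\subsection{Determinants and eigenvalues}

We call $\{A_N\}_N$ \emph{tame} if
\[
\lim_{s\to0}\limsup_{N\to\infty}\frac1N\sum_{j\le sN}\log^+\sigma_j(A_N)=0 .
\]
Sequences with property (P) are tame, and tame sequences are sparsely unbounded. Products of tame sequences are tame, by Horn's inequality $\prod_{j\le n}\sigma_j(AB)\le\prod_{j\le n}\sigma_j(A)\sigma_j(B)$.

\begin{lemma}\label{lem:tame}
Let $\{A_N\}_N$ be tame, with $\{A_N\}_N\sim_\sigma f$. Then $\log^+|f|$ is integrable and
\[
\limsup_{N\to\infty}\frac1N\log|\det A_N|\le\int\log|f|\,d\mu .
\]
If the right-hand side is finite and $\frac1N\log|\det A_N|$ converges to it, then $\{A_N^{-1}\}_N$ is tame.
\end{lemma}

\begin{proof}
Tameness means that $\log^+$ is uniformly integrable with respect to the singular value measures. Hence $\frac1N\sum_j\log^+\sigma_j\to\int\log^+|f|\,d\mu<\infty$. For each $M$, the means of the bounded continuous function $\min\{\log^-,M\}$ also converge. Letting $M\to\infty$ gives the inequality.

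Under the additional assumption, the means of $\log^-$ converge to $\int\log^-|f|\,d\mu<\infty$. By subtraction, so do those of $(\log^--M)_+$, to the corresponding integral. Thus
\[
\limsup_{N\to\infty}\frac1N\sum_{j\le sN}\log^+\sigma_j(A_N^{-1})\le sM+\int(\log^-|f|-M)_+\,d\mu .
\]
Now let $s\to0$ and then $M\to\infty$.
\end{proof}

The following criterion requires neither a bound on the norms nor closeness to Hermitian matrices.

\begin{proposition}\label{prop:crit}
Let $\{A_N\}_N$ have property {\rm(P)}. Assume that $A_N^4\equiv L_N(\kappa)$ and that $U_NA_NU_N^*\equiv\ii A_N$ for some unitary matrices $U_N$. Assume also that $\kappa$ takes its values in a closed set $K\subset\mathbb C$ of zero area with connected complement, and that one of the following holds:
\begin{itemize}
\item[a)] $K$ is bounded;
\item[b)] $0\notin K$ and $\liminf_N\frac4N\log|\det A_N|\ge\int\log|\kappa|\,d\mu$.
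\end{itemize}
Then $\nu(A_N)$ converges weakly to the law of a uniformly chosen fourth root of $\kappa$.
\end{proposition}

\begin{proof}
By~\eqref{eq:weyl}, $\nu(A_N)\{|\lambda|>R\}\le CR^{-1/p}$. So these measures are tight, and $\log^+|\lambda|$ is uniformly integrable with respect to them. Pass to a subsequence with weak limit $\nu$. It suffices to show that the image $\widetilde\nu$ of $\nu$ under $\lambda\mapsto\lambda^4$ is the law of $\kappa$, and that $\nu$ is invariant under multiplication by $\ii$.

We use standard facts on logarithmic potentials~\cite{Ra}. Set
\[
v(z)=\int\log|z-\lambda|\,d\nu,\quad\widetilde v(z)=\int\log|z-\lambda|\,d\widetilde\nu,\quad v_\kappa(z)=\int\log|z-\kappa|\,d\mu .
\]
These functions are subharmonic, and $v_\kappa$ is harmonic outside $K$. By weak convergence and uniform integrability, $\frac1N\log|\det(zI-A_N)|\to v(z)$ in $L^1_{\rm loc}$, and hence a.e. along a further subsequence. Factoring $z^4-\lambda^4$, we get
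\begin{equation}\label{eq:pot}
\frac1N\log|\det(z^4I-A_N^4)|\to\widetilde v(z^4)\quad\text{for a.e. }z.
\end{equation}
The sequence $\{z^4I-A_N^4\}_N$ is tame and has GLT symbol $z^4-\kappa$. Lemma~\ref{lem:tame} gives $\widetilde v\le v_\kappa$ a.e., and then everywhere by subharmonicity.

Thus $\widetilde v-v_\kappa$ is subharmonic and nonpositive on the domain $\mathbb C\setminus K$. We claim that it vanishes at some point. In case a), take a large circle $|z|=R$. The mean of $\widetilde v$ over it is $\int\log\max\{R,|\lambda|\}\,d\widetilde\nu\ge\log R$, while the mean of $v_\kappa$ is $\log R$. In case b), upper semicontinuity of the logarithm and uniform integrability give
\[
\widetilde v(0)\ge\limsup_N\frac4N\log|\det A_N|\ge v_\kappa(0).
\]
This proves the claim. By the maximum principle, $\widetilde v=v_\kappa$ outside $K$, hence a.e. Taking Laplacians, we see that $\widetilde\nu$ is the law of $\kappa$.

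Now~\eqref{eq:pot} and the second part of Lemma~\ref{lem:tame} show that $\{(z^4I-A_N^4)^{-1}\}_N$ is tame for a.e. $z$. The same then holds for
\[
(zI-\ii A_N)^{-1}=(z^4I-A_N^4)^{-1}(zI+\ii A_N)(z^2I-A_N^2).
\]
Consequently, the matrices $(zI-\ii A_N)^{-1}U_N(zI-A_N)U_N^*$ form a tame sequence, which is $\equiv I$. Lemma~\ref{lem:tame}, with $f=1$, yields $v(z)\le v(-\ii z)$ a.e. Applying this inequality four times shows that it is an equality a.e. So $\nu$ is invariant under multiplication by $\ii$.
\end{proof}

\section{Spectral distribution of the unscaled matrices}\label{sec4}

\subsection{Nonexistence of a GLT symbol}

With a mesh map we associate the transformation
\begin{equation}\label{eq:Phi}
\Phi(\eta,\theta)=\big(Y(\theta),\ \eta\,q(Y(\theta))\sgn\theta\big),\quad(\eta,\theta)\in\Omega,
\end{equation}
where the second component is taken modulo $2\pi$. It sends almost every point into $\Omega$. The preimages of $(y,\theta)\in\Omega$ are the finitely many points
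\begin{equation}\label{eq:pre}
\left(\frac{|\theta+2\pi\ell|}{q(y)},\ \vartheta(y)\sgn(\theta+2\pi\ell)\right)\in\Omega,\quad\ell\in\mathbb Z,\quad|\theta+2\pi\ell|<q(y).
\end{equation}
For a Borel function $f\ge0$, let $Sf(x)$ be the sum of $f$ over the preimages of $x$. Unfolding the sum over $\ell$, we find
\begin{equation}\label{eq:fibre}
\int_{-\pi}^\pi Sf(y,\theta)\,d\theta=q(y)\sum_\pm\int_0^1f(\eta,\pm\vartheta(y))\,d\eta .
\end{equation}
Since $q=-\vartheta'$, integration in $y$ gives
\begin{equation}\label{eq:area}
\int Sf\,d\mu=\int f\,d\mu .
\end{equation}
In particular, images and preimages of null sets under $\Phi$ are null sets.

\begin{proposition}\label{prop:egorov}
Let $g$ be a mesh map and let $a\in C(\Omega_*)$. Then
\begin{align}
F_N(a)L_N(f)&\equiv F_N(af)&&\text{for every }f\in C(\Omega_*),\label{eq:right}\\
L_N(f)F_N(a)&\equiv F_N(a)L_N(f\circ\Phi)&&\text{for every measurable }f.\label{eq:left}
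\end{align}
Moreover, $\{H_N\}_N$ is sparsely unbounded and, for every measurable $f$,
\begin{equation}\label{eq:egorov}
L_N(f)H_N\equiv H_NL_N(f\circ\Phi).
\end{equation}
\end{proposition}

\begin{proof}
First let $f$ be one of $\eta,e^{\ii\theta},e^{-\ii\theta}$, with $L_N(f)$ as in \textbf{G2}. We claim that
\[
F_N(a)L_N(f)-F_N(af)\quad\text{and}\quad L_N(f)F_N(a)-F_N\big(a\cdot(f\circ\Phi)\big)
\]
are locally small. For $f=\eta$ this follows from $j/N=\eta_j$ and $i/N=Y(\pm\vartheta_i)+1/(2N)$. For $f=e^{\ii\theta}$ we have
\[
[F_N(a)Z_N]_{i,j}=[F_N(a)]_{i,j+1},\quad[Z_NF_N(a)]_{i,j}=[F_N(a)]_{i-1,j},
\]
and we use the continuity of $a$ together with $j\vartheta_{i-1}=j\vartheta_i+\eta_jq(y_i)+o(1)$. The case $f=e^{-\ii\theta}$ is symmetric.

Since $a$ is arbitrary, Lemma~\ref{lem:local} and induction show that both differences are zero-distributed whenever $f$ is a polynomial in $\eta,e^{\pm\ii\theta}$. By the Stone--Weierstrass theorem, every $f\in C(\Omega_*)$ is a locally uniform limit of such polynomials. So~\eqref{eq:right} follows from Lemma~\ref{lem:local} and \textbf{G3}.

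If $f$ is a polynomial, then $f\circ\Phi\in C(\Omega_*)$, and~\eqref{eq:right} turns the second relation into~\eqref{eq:left}. A measurable $f$ is the a.e. limit of polynomials $f_n$. Then $f_n\circ\Phi\to f\circ\Phi$ a.e., and \textbf{G3} gives~\eqref{eq:left} in general. The statements on $H_N$ follow because $H_N\equiv F_N(a_0)$, by Lemmas~\ref{lem:entries} and~\ref{lem:local}.
\end{proof}

We also need a lower bound for the singular values. For $C^3$ maps a more precise one follows from~\cite[Theorem~2.1]{GNS2}. The Gram matrix computation used there can be carried out, in the following simple form, for $C^1$ maps.

\begin{lemma}\label{lem:lower}
Let $g$ be a mesh map and let $J\subset\mathcal O$ be a compact interval of length $|J|>0$. Set
\[
s_J=|J|^2\Big/\int_J\sum_{r\in\mathbb Z}\sinc^2(rq(y))\,dy .
\]
Then $\liminf_N\sigma_{\lceil sN\rceil}(H_N)>0$ for every $s\in(0,s_J)$.
\end{lemma}

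\begin{proof}
Let $G$ be the Gram matrix of the rows of $F_N(1)$ with $y_i\in J$, so that
\[
G_{i,k}=\frac1N\sum_{j=1}^{N-1}\big(\cos j(\vartheta_i-\vartheta_k)+\cos j(\vartheta_i+\vartheta_k)\big).
\]
On $J$ we have $|\vartheta_i-\vartheta_k|\ge c|i-k|/N$, and $\vartheta_i+\vartheta_k$ stays away from $0$ and $2\pi$. Summing the geometric series gives $|G_{i,k}|\le C/(1+|i-k|)$. For fixed $r$, we have $G_{i,i+r}=\sinc(rq(y_i))+o(1)$ uniformly in $i$. Hence
\[
\frac{\tr G}N\to|J|,\quad\frac{\tr G^2}N\to\frac{|J|^2}{s_J}.
\]
If exactly $n$ eigenvalues of $G$ exceed $\varepsilon^2$, then $\tr G\le\varepsilon^2N+\sqrt{n\tr G^2}$. So, for $s<s'<s_J$ and small $\varepsilon$, we have $\sigma_{\lceil s'N\rceil}(F_N(1))>\varepsilon$ for all large $N$.

Since $a_0\ne0$ a.e., \eqref{eq:right} gives $F_N(1)=H_NL_N(1/a_0)+E_N$ with $E_N\equiv0$. With $l=\lfloor(s'-s)N/2\rfloor$, we obtain
\[
\varepsilon<\sigma_{\lceil sN\rceil}(H_N)\,\sigma_l\big(L_N(1/a_0)\big)+\sigma_l(E_N).
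\]
Here $\sigma_l(L_N(1/a_0))$ remains bounded and $\sigma_l(E_N)\to0$.
\end{proof}

\begin{theorem}\label{thm:noGLT}
Let $\alpha,\beta>-1$, let $g$ be a mesh map, and let $c_N\in\mathbb C$. Then $\{c_NH_N\}_N$ is a GLT sequence if and only if $c_N\to0$, and in that case its symbol is zero. In particular, $\{H_N\}_N$ is not a GLT sequence.
\end{theorem}

\begin{proof}
If $c_N\to0$, then $c_NH_N\equiv0$, because $\{H_N\}_N$ is sparsely unbounded. Conversely, suppose that $c_NH_N\equiv L_N(\kappa)$. This sequence is sparsely unbounded, so $\{c_N\}_N$ is bounded by Lemma~\ref{lem:lower}. We may therefore multiply~\eqref{eq:egorov} by $c_N$. With $f=\eta$, we get
\[
(\eta-Y(\theta))\,\kappa(\eta,\theta)=0\quad\text{a.e.}
\]
Hence $\kappa=0$ a.e. and $c_NH_N\equiv0$. By Lemma~\ref{lem:lower} again, $c_N\to0$.
\end{proof}

\subsection{Generic quasi-uniform meshes}

Let $\Omega_k$ be the open set of points of $\Omega$ that admit a chain of $k$ successive preimages~\eqref{eq:pre}. These sets decrease with $k$, and we put
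\[
m_k(g)=\mu(\Omega_k),\quad m(g)=\lim_{k\to\infty}m_k(g).
\]
The first term, $m_1(g)=\int_0^1\min\{1,q(y)/\pi\}\,dy$, is the measure of the set where the singular value symbol of~\cite{GNS2} is nonzero. The eigenvalues are constrained by all the terms.

\begin{theorem}\label{thm:upper}
Let $\alpha,\beta>-1$ and let $g$ be a mesh map of finite order. Then, for every $\varepsilon>0$,
\[
\limsup_{N\to\infty}\frac{\#\{j:|\lambda_j(H_N)|>\varepsilon\}}N\le m(g).
\]
\end{theorem}

\begin{proof}
We may assume that $m(g)<1$. Fix $k$ with $m_k(g)<1$, and let $f$ be the indicator function of $\Omega_k$. Since $f\circ\Phi^k=1$ a.e., iterating~\eqref{eq:egorov} gives
\[
H_N^k\equiv L_N(f)H_N^k .
\]
By \textbf{G1}, discarding the singular values of $L_N(f)$ below $1/2$ is a zero-distributed change, and it leaves a matrix of rank $m_k(g)N+o(N)$. So $H_N^k$ is the sum of a matrix of rank at most $m_k(g)N+o(N)$ and a matrix of norm $o(1)$.

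Let $m_k(g)<s<s'<1$, $n=\lceil sN\rceil$ and $n'=\lceil s'N\rceil$. Then $\sigma_n(H_N^k)\to0$. By Lemma~\ref{lem:P}, the sequence $\{H_N^k\}_N$ has property (P), so~\eqref{eq:weyl} gives
\[
|\lambda_{n'}(H_N)|^{kn'}\le\prod_{j=1}^{n'}\sigma_j(H_N^k)\le e^{CN}\sigma_n(H_N^k)^{n'-n}.
\]
Hence $\lambda_{n'}(H_N)\to0$. It remains to let $s'\to m_k(g)$ and $k\to\infty$.
\end{proof}

We now show that $m$ vanishes on a residual subset of $\mathcal Q$. The successive preimages of a point form a tree. We label each vertex by the word of integers $\ell$ chosen in~\eqref{eq:pre} along the path from the root.

\begin{lemma}\label{lem:cont}
Each $m_k$ is continuous on $\mathcal Q$.
\end{lemma}

\begin{proof}
Let $g_n\to g$ in $\mathcal Q$. The corresponding functions $\vartheta$ and $q$ converge locally uniformly on $(0,1)$. The points $(y,\theta)$ with $|\theta+2\pi\ell|=q(y)$ for some $\ell$ form a null set. By~\eqref{eq:area}, the tree of almost every $x$ avoids this set. For such $x$ and large $n$, induction on the depth shows that the trees of $x$ for $g_n$ and for $g$ have the same labels up to depth $k$, and that their vertices converge. The claim follows by dominated convergence.
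\end{proof}

A small and rapidly oscillating perturbation of $g'$ acts on the tree as an independent noise at each vertex. We first study this limiting model. Fix $g\in\mathcal Q$ and $0<\tau<\min g'$, and set
\[
q_\xi(y)=\frac{g'(y)+\tau\xi}{\sqrt{1-g(y)^2}},\quad\xi\in[-1,1].
\]
Consider the following branching process on $\Omega$. A particle at $(y,\theta)$ draws $\xi$ uniformly from $[-1,1]$, independently of everything else. Its children are the points~\eqref{eq:pre}, with $q$ replaced by $q_\xi$ and $\vartheta$ unchanged. Let $\rho_k(x)$ be the probability that a particle at $x$ has a descendant in generation $k$.

\begin{lemma}\label{lem:extinct}
We have $\int\rho_k\,d\mu\to0$ as $k\to\infty$.
\end{lemma}

\begin{proof}
Let $S_\xi f(x)$ be the sum of $f$ over the children of $x$. Identity~\eqref{eq:fibre} holds for $S_\xi$, with $q_\xi$ in place of $q$. Since $\mathbb E\,q_\xi=q$, it follows that
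\begin{equation}\label{eq:mean}
\mathbb E\int S_\xi f\,d\mu=\int f\,d\mu .
\end{equation}
The functions $\rho_k$ decrease to a limit $\rho$. Conditioning on the first generation, which is finite, gives
\[
\rho(x)=\mathbb E\,R_\xi(x),\quad R_\xi(x)=1-\prod_{x'\text{ child of }x}\big(1-\rho(x')\big).
\]
We have $R_\xi\le S_\xi\rho$, and the inequality is strict if two children have $\rho>0$. By~\eqref{eq:mean}, the two sides have the same integral in $(x,\xi)$. So for a.e. $(x,\xi)$ at most one child has $\rho>0$, and therefore
\[
R_\xi=S_\xi\rho,\quad R_\xi^2=S_\xi(\rho^2).
\]
Using~\eqref{eq:mean} once more, we get
\[
\mathbb E\int(R_\xi-\rho)^2\,d\mu=\mathbb E\int S_\xi(\rho^2)\,d\mu-\int\rho^2\,d\mu=0 .
\]
Thus $S_\xi\rho=\rho$ for a.e. $(x,\xi)$. Integration in $\theta$ gives, for a.e. $(y,\xi)$,
\[
q_\xi(y)\sum_\pm\int_0^1\rho(\eta,\pm\vartheta(y))\,d\eta=\int_{-\pi}^\pi\rho(y,\theta)\,d\theta .
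\]
The right-hand side does not depend on $\xi$, whereas $q_\xi(y)$ is strictly increasing in $\xi$. So both sides vanish, and $\rho=0$ a.e.
\end{proof}

\begin{lemma}\label{lem:dense}
For every $\varepsilon>0$, the set $\{g\in\mathcal Q:m(g)<\varepsilon\}$ is open and dense in $\mathcal Q$.
\end{lemma}

\begin{proof}
The set is the union over $k$ of the sets $\{m_k<\varepsilon\}$, so it is open by Lemma~\ref{lem:cont}. To prove density, fix $g$ and $\tau$ as above, with $\tau$ arbitrarily small. By Lemma~\ref{lem:extinct}, choose $k$ with $\int\rho_k\,d\mu<\varepsilon$.

Divide $[0,1]$ into $M$ equal blocks. Let $u$ be a continuous function with $|u|\le1$, which vanishes at the ends of each block, has integral zero on each block, and satisfies $|u|=1$ outside a set $B$ of measure at most $1/M$. Let $\zeta_1,\dots,\zeta_M$ be independent and uniform on $[-1,1]$. Define $\widetilde g$ by $\widetilde g(0)=-1$ and
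\[
\widetilde g'=g'+\tau\zeta_bu\quad\text{on the $b$-th block}.
\]
Then $\widetilde g\in\mathcal Q$, $\|\widetilde g'-g'\|_\infty\le\tau$ and $\|\widetilde g-g\|_\infty\le\tau/M$. On the $b$-th block, $\widetilde g$ depends only on $\zeta_b$. It suffices to prove that
\begin{equation}\label{eq:couple}
\lim_{M\to\infty}\mathbb E\,m_k(\widetilde g)=\int\rho_k\,d\mu,
\end{equation}
because then $m_k(\widetilde g)<\varepsilon$ for some realization.

Choose a root $x$ with law $\mu$ and, independently, a uniform variable $\xi_v\in[-1,1]$ for each finite word $v$ of integers. Let $\mathcal T$ be the tree of the branching process up to generation $k$, in which the particle with label $v$ uses $\xi_v$. This tree is finite. Almost surely,
\begin{itemize}
\item[(i)] no vertex $v=(y,\theta)$ satisfies $|\theta+2\pi\ell|=q_{\xi_v}(y)$ for any $\ell$;
\item[(ii)] distinct vertices have distinct first coordinates.
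\end{itemize}
Indeed, reveal the variables $\xi_v$ one at a time, by increasing depth and then in lexicographic order. Given the past, $q_{\xi_v}(y)$ has no atoms. This proves (i), and it shows that the new children avoid all earlier first coordinates. They also differ from each other, because $\theta\notin\pi\mathbb Z$.

We now construct the variables $\zeta_b$ together with the preimage tree of $x$ for $\widetilde g$. Visit its vertices of depth less than $k$ in the same order. Suppose that the current vertex $v=(y,\theta)$ has $y\notin B$, and that the block $b$ containing $y$ has not been used. Put $\zeta_b=u(y)\xi_v$. Then $\widetilde g'(y)=g'(y)+\tau\xi_v$, and the preimages of the vertex are determined. In every other case, abort the exploration. At the end, draw all unassigned $\zeta_b$ independently. Each assigned value is uniform given $x$ and the past. Hence the $\zeta_b$ have the required joint law and are independent of $x$.

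By~\eqref{eq:area} for $\widetilde g$, the expected number of vertices of depth less than $k$ with first coordinate in $B$ is at most $k/M$. This bounds the probability of aborting because $y\in B$. Next, fix an outcome satisfying (i) and (ii). Until the exploration ends, it follows the recursion defining $\mathcal T$, except that the values of $g$ are changed by at most $\tau/M$. By (i) and induction, for large $M$ it produces the same labels, at positions which tend to those in $\mathcal T$. By (ii), these positions lie in distinct blocks for large $M$.

So, with probability tending to one, the exploration is not aborted and the two trees have the same labels up to depth $k$. This proves~\eqref{eq:couple}.
\end{proof}

\begin{theorem}\label{thm:generic}
There is a dense $G_\delta$ set $\mathcal R\subset\mathcal Q$ such that, for every $g\in\mathcal R$ and all $\alpha,\beta>-1$,
\[
\{H_N\}_N\sim_\lambda0 .
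\]
\end{theorem}

\begin{proof}
The set $\mathcal Q$ is open in a closed affine subspace of $C^1([0,1])$, so it is a Baire space. By Lemma~\ref{lem:dense}, $\mathcal R=\{g\in\mathcal Q:m(g)=0\}$ is a dense $G_\delta$ set. The conclusion follows from Theorem~\ref{thm:upper}.
\end{proof}

\begin{corollary}\label{cor:gap}
For every $s\in(0,1)$ there is $g\in\mathcal Q$ such that, for all $\alpha,\beta>-1$,
\[
\{H_N\}_N\sim_\lambda0\quad\text{and}\quad\liminf_{N\to\infty}\sigma_{\lceil sN\rceil}(H_N)>0 .
\]
\end{corollary}

\begin{proof}
Fix a compact interval $J\subset(0,1)$ with $|J|>s$. For the cosine map we have $q=\pi$, and so $s_J=|J|$. The series in Lemma~\ref{lem:lower} is continuous in $q>0$. Hence $s_J>s$ on a $C^1$ neighbourhood of the cosine map. This neighbourhood meets $\mathcal Q$, since it contains $-(1-t)\cos\pi y+t(2y-1)$ for small $t>0$. It therefore meets $\mathcal R$.
\end{proof}

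\subsection{The cosine mesh}

Let $g(y)=-\cos\pi y$. Then $\vartheta(y)=\pi(1-y)$ and $q=\pi$. The map $\Phi$ preserves the sign of $\theta$ and, in the coordinates $\eta$ and $u=|\theta|/\pi$, it is a quarter turn of the unit square:
\begin{equation}\label{eq:orbit}
(\eta,u)\mapsto(1-u,\eta)\mapsto(1-\eta,1-u)\mapsto(u,1-\eta)\mapsto(\eta,u).
\end{equation}
This suggests looking at the fourth power of $H_N$. We set
\begin{equation}\label{eq:w}
w(t)=\frac{2^{\alpha+\beta+3}}{\pi^3}\,\frac{(\sin\pi t)^{\alpha+\beta-2}}{\big(t(1-t)\big)^{3/2}},\quad0<t<1 .
\end{equation}

\begin{lemma}\label{lem:fourth}
On the cosine mesh,
\[
\left\{(-1)^{N+1}H_N^4\right\}_N\sim_{\mathrm{GLT}}\kappa_0(\eta,\theta)=w(\eta)\,w(|\theta|/\pi)\,e^{\ii\pi(\beta-\alpha)\sgn\theta}.
\]
Moreover, there are unitary matrices $U_N$ such that $U_NH_NU_N^*\equiv\ii H_N$.
\end{lemma}

\begin{proof}
Let $a_1(\eta,\theta)=\exp(-\ii\frac\pi2(\eta+1)\sgn\theta)$ and $W_N=F_N(a_1)$. Since $\vartheta_i=\pi(N-i)/N+\pi/(2N)$, we have
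\[
[W_N]_{i,j}=\sqrt{\frac2N}\,\sin\frac{\pi(N-i)j}N=(-1)^{j-1}\sqrt{\frac2N}\,\sin\frac{\pi ij}N .
\]
The last row and column vanish. The leading block of order $N-1$ is $W=EQ=Q\Sigma$, where $Q=[\sqrt{2/N}\sin(\pi ij/N)]$ is the sine transform, $E$ is the exchange matrix, and $\Sigma=\diag((-1)^{j-1})$. From $Q^2=I$ we get $W^2=E\Sigma$. From $E\Sigma E=(-1)^N\Sigma$ we get $W^4=(-1)^NI$. Hence $W_N^4\equiv(-1)^NI$.

Put $b=a_0/a_1$. By~\eqref{eq:right}, $H_N\equiv W_NL_N(b)$. By~\eqref{eq:left},
\[
H_N^4\equiv W_N^4\,L_N\left(\prod_{r=0}^3b\circ\Phi^r\right).
\]
For $\theta=\pi u>0$, formula~\eqref{eq:a0} gives
\[
|b|=\frac{\sqrt2\,\sin(\pi\eta/2)}{\pi\eta^{3/2}}\,A(\pi u),\quad\arg b=\phi(\pi u)+\frac\pi2(\eta+1),
\]
and changing the sign of $\theta$ conjugates $b$. Along the orbit~\eqref{eq:orbit}, each coordinate runs through $\eta,1-\eta,u,1-u$, whose sum is $2$. So the four arguments add up to
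\[
(\alpha+\beta+1)\pi-(2\alpha+3)\pi+3\pi=(\beta-\alpha+1)\pi .
\]
The four moduli multiply to $w(\eta)w(u)$, because
\[
\frac{2\sin(\pi t/2)\cos(\pi t/2)}{\pi^2\big(t(1-t)\big)^{3/2}}\,A(\pi t)A(\pi-\pi t)=w(t).
\]
This proves the first claim.

For the second, let $z=(\eta-\frac12)+\ii(u-\frac12)$ and $f=z/|z|$. By~\eqref{eq:orbit}, $f\circ\Phi=\ii f$. The singular values of $L_N(f)$ cluster at $1$, so its unitary polar factor $U_N$ satisfies $U_N\equiv L_N(f)$. Now~\eqref{eq:egorov} reads $U_NH_N\equiv\ii H_NU_N$.
\end{proof}

When $\alpha+\beta<7/2$ the symbol $\kappa_0$ is unbounded, and we need a sharp lower bound for the determinant.

\begin{lemma}\label{lem:det}
On the cosine mesh,
\[
\liminf_{N\to\infty}\frac4N\log|\det H_N|\ge2\log\frac{32e^3}{\pi^3}=\int\log|\kappa_0|\,d\mu .
\]
\end{lemma}

\begin{proof}
The equality follows from $\int_0^1\log\sin\pi t\,dt=-\log2$ and $\int_0^1\log t\,dt=-1$. For the inequality, let $V$ denote the Vandermonde product, and let $k_j$ be the leading coefficient of $P_j^{(\alpha+1,\beta+1)}$. By multilinearity in the rows,
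\[
\det H_N=\frac{\prod_{j=0}^{N-1}k_j}{\prod_{i=1}^Nh_i}\int_{s_1\times\dots\times s_N}V(t_1,\dots,t_N)\prod_{i=1}^N\omega_{\alpha,\beta}(t_i)\,dt,
\]
and the integrand is nonnegative. Replace $x_0$ and $x_N$ by the midpoints of $s_1$ and $s_N$, and denote the new nodes and cells by $x_i'$ and $s_i'$. We have
\[
\int_{s_1'\times\dots\times s_N'}V\,dt=\det\left[\frac{(x_i')^j-(x_{i-1}')^j}j\right]_{i,j=1}^N=\frac{V(x_0',\dots,x_N')}{N!}.
\]
The replacement multiplies $x_i-x_0$ and $x_N-x_{N-i}$, for $0<i<N$, by
\[
1-\frac{\sin^2(\pi/2N)}{2\sin^2(\pi i/2N)}\ge\max\left\{\frac12,\,1-\frac{\pi^2}{8i^2}\right\},
\]
and it multiplies $x_N-x_0$ by at least $1/2$. The product of these factors is bounded below, so
\begin{equation}\label{eq:detlow}
\det H_N\ge c\,\frac{\prod_jk_j}{\prod_ih_i}\,\frac{V(x_0,\dots,x_N)}{N!}\prod_{i=1}^N\min_{s_i'}\omega_{\alpha,\beta}.
\end{equation}

We evaluate the factors in turn. Since $k_j=2^{-j}\binom{2j+\alpha+\beta+2}j\sim2^{j+\alpha+\beta+2}/\sqrt{\pi j}$,
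\[
\prod_{j=0}^{N-1}k_j=2^{N(N-1)/2}\left(\frac{2^{\alpha+\beta+2}}{\sqrt\pi}\right)^N(N!)^{-1/2}e^{o(N)}.
\]
The discrete orthogonality of the cosines gives $|\det[\cos(\pi ij/N)]_{i,j=0}^N|=4(N/2)^{(N+1)/2}$. Dividing by the leading coefficients of the Chebyshev polynomials, we get
\[
V(x_0,\dots,x_N)=4(N/2)^{(N+1)/2}\,2^{-N(N-1)/2}.
\]
From $h_i=2\sin(\pi/2N)\sin\pi y_i$ and $\prod_i\sin\pi y_i=2^{1-N}$ we get $\prod_ih_i=(\pi/2N)^Ne^{o(N)}$. Finally, the functions $\log(1\pm\cos\pi y)$ are monotone and have integral $-\log2$, and the logarithm of the weight is $O(\log N)$ on $s_1'$ and $s_N'$. Comparing sums with integrals, we find
\[
\prod_{i=1}^N\min_{s_i'}\omega_{\alpha,\beta}=2^{-(\alpha+\beta)N}e^{o(N)}.
\]
Substitution in~\eqref{eq:detlow} and Stirling's formula yield
\[
\liminf_{N\to\infty}(\det H_N)^{1/N}\ge\lim_{N\to\infty}\frac4{\sqrt\pi}\left(\frac eN\right)^{3/2}\left(\frac N2\right)^{1/2}\frac{2N}\pi=\left(\frac{32e^3}{\pi^3}\right)^{1/2}.\qedhere
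\]
\end{proof}

\begin{theorem}\label{thm:cos}
Let $\alpha,\beta>-1$, let $g(y)=-\cos\pi y$, and let $w$ be given by~\eqref{eq:w}. As $N\to\infty$ through the integers of a fixed parity $\epsilon\in\{0,1\}$, the measures $\nu(H_N)$ converge weakly to the measure $\nu_\epsilon$ defined by
\[
\int F\,d\nu_\epsilon=\frac18\sum_{r=0}^3\sum_\pm\int_0^1\!\!\int_0^1F\left(\big(w(s)w(t)\big)^{1/4}e^{\frac{\ii\pi}4\left(2r+\epsilon+1\pm(\alpha-\beta)\right)}\right)ds\,dt,\quad F\in C_c(\mathbb C).
\]
Consequently, $\{H_N\}_N$ has a spectral distribution if and only if $\alpha-\beta\in\frac12+\mathbb Z$.
\end{theorem}

\begin{proof}
We apply Proposition~\ref{prop:crit} with $\kappa=(-1)^{\epsilon+1}\kappa_0$, using Lemmas~\ref{lem:P} and~\ref{lem:fourth}. The function $w$ is positive and continuous on $(0,1)$, and it is comparable to $(t(1-t))^{\alpha+\beta-7/2}$.

If $\alpha+\beta\ge7/2$, then $w$ is bounded. The values of $\kappa$ lie in the union $K$ of at most two segments issuing from the origin, and case a) applies.

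If $\alpha+\beta<7/2$, then $w$ is bounded away from zero. The values of $\kappa$ lie in the union $K$ of at most two closed radial half-lines which do not contain the origin. The complement of $K$ is star-shaped, hence connected. Case b) applies by Lemma~\ref{lem:det}.

In both cases the limit is the law of a uniformly chosen fourth root of $\kappa$, which is $\nu_\epsilon$. Finally, $\nu_0=\nu_1$ if and only if $\kappa_0$ and $-\kappa_0$ have the same law. This means $e^{\ii\pi(\alpha-\beta)}=-e^{-\ii\pi(\alpha-\beta)}$, that is, $\alpha-\beta\in\frac12+\mathbb Z$.
\end{proof}

The derivative of the cosine map vanishes at the endpoints. The next result shows that this is not the cause of the phenomenon, and that Theorem~\ref{thm:generic} cannot be extended to all of $\mathcal Q$.

\begin{corollary}\label{cor:smooth}
Let $\alpha,\beta>-1$, with $\alpha+\beta\ge7/2$ and $\alpha-\beta\notin\frac12+\mathbb Z$. Then there is a quasi-uniform mesh map of class $C^\infty$ for which $\{H_N\}_N$ has no spectral distribution.
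\end{corollary}

\begin{proof}
Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For $n\ge4$ set
\[
g_n(y)=-\cos\pi y+\tau_n\big(y\chi(ny)-(1-y)\chi(n-ny)\big).
\]
If $\tau_n>0$ is small enough, then $g_n\in\mathcal Q$ and $|g_n(y)|\le|\cos\pi y|$. In particular, \eqref{eq:order} holds with constants independent of $n$. Denote the corresponding matrices by $H_N^{(n)}$.

Suppose that $\{H_N^{(n)}\}_N$ has a spectral distribution for every $n$. Then there are increasing even integers $N_n$ such that the L\'evy--Prokhorov distance between $\nu(H_{N_n}^{(n)})$ and $\nu(H_{N_n+1}^{(n)})$ is less than $1/n$. By Lemma~\ref{lem:P}, the two sequences $\{H_{N_n}^{(n)}\}_n$ and $\{H_{N_n+1}^{(n)}\}_n$ have property (P). Moreover, $H_N^{(n)}$ differs from the cosine matrix in at most $2N/n+2$ rows, so both sequences satisfy the conclusions of Lemma~\ref{lem:fourth}. By case a) of Proposition~\ref{prop:crit}, their eigenvalue measures converge to $\nu_0$ and $\nu_1$, respectively. This is impossible, since $\nu_0\ne\nu_1$.
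\end{proof}

\section{Examples}\label{sec5}

The two parameter pairs tested in~\cite{GNS1} behave differently on the cosine mesh. For $\alpha=\beta=2$, the limit measure lies on the two diagonals of the complex plane for even $N$, and on the two coordinate axes for odd $N$. There is no spectral distribution, and Corollary~\ref{cor:smooth} applies. For $\alpha=3/2$ and $\beta=1$, the spectral distribution exists. It is carried by the eight rays whose arguments are odd multiples of $\pi/8$.

The dependence on the parity can already be seen at the smallest sizes. For $\alpha=\beta=0$, the cosine mesh gives
\[
H_2=\begin{bmatrix}1&-1\\1&1\end{bmatrix},\quad
H_3=\begin{bmatrix}1&-3/2&23/16\\1&0&-7/16\\1&3/2&23/16\end{bmatrix}.
\]
The eigenvalues of $H_2$ are $1\pm\ii$, while those of $H_3$ are approximately $2.48$ and $-0.02\pm1.51\,\ii$.

Consider finally the uniform mesh, for which $q(y)=(y(1-y))^{-1/2}=2/\sin\vartheta(y)$. By~\cite[Corollary~2.2]{GNS2}, the singular value distribution has an atom at zero of mass
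\[
1-m_1=\sqrt{1-\frac4{\pi^2}}-\frac2\pi\arccos\frac2\pi=0.2105\ldots
\]
If $q(y)\le\pi$, a point $(y,\theta)\in\Omega_1$ has a single preimage, whose first coordinate is $\eta=|\theta|/q(y)$. That preimage lies outside $\Omega_1$ when $q(\eta)\le\vartheta(y)$. For $\vartheta(y)>2$, such values of $\eta$ fill an interval of length $\sqrt{1-4/\vartheta(y)^2}$. Hence
\[
m_1-m_2\ge\frac1\pi\int_2^{\pi-\arcsin(2/\pi)}\sqrt{1-\frac4{t^2}}\,dt>0.058 .
\]
By Theorem~\ref{thm:upper}, for all $\alpha,\beta>-1$ more than $26\%$ of the eigenvalues tend to zero, against about $21\%$ of the singular values.

\section{Conclusions and Future Work}\label{sec6}

For every mesh map, the scalings that make the Jacobi weighted histopolation matrices a GLT sequence are exactly those tending to zero. The unscaled matrices act on GLT symbols through the map~\eqref{eq:Phi}, and their eigenvalues reflect its dynamics. For a residual set of quasi-uniform $C^1$ maps, almost every preimage tree is finite and the eigenvalues cluster at zero. For the cosine map every orbit is periodic, and the eigenvalues follow two explicit laws selected by the parity of the size.

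We have not determined the eigenvalue distribution on the uniform mesh, for which Theorem~\ref{thm:upper} gives only an upper bound. In that case $\Phi$ has an elliptic fixed point at $\eta=\cos^2(\theta/2)$, where $\theta\in(0,\pi)$ solves $\theta=\cot(\theta/2)$. This suggests that $m(g)>0$ and that a positive fraction of the eigenvalues stays away from zero, but we prove neither statement. It also remains to decide whether the set $\mathcal R$ contains a $C^\infty$ map, and whether Corollary~\ref{cor:smooth} holds for $\alpha+\beta<7/2$.

\end{document}
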